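# Σ₂ᴾ-Completeness and Inapproximability of Integral Inverse Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an integral inverse optimization problem, a leader makes a prescribed solution optimal by adding an integer vector of minimum $\ell_p$-norm to the follower's objective. Ley and Merkert stated that, for a mixed-integer linear follower and $p\in\{1,\infty\}$, verifying a primal bound lies in coNP. They asked about the other norms.

We show that the problem is $\Sigma_2^P$-hard for every fixed $p\in[1,\infty]$ and $\Sigma_2^P$-complete for $p\in\mathbb N\cup\{\infty\}$. Thus, the stated membership holds if and only if NP = coNP. We also give an unconditional counterexample to the lemma behind it. For every $\varepsilon\in(0,1)$, approximation within $2^{L^{1-\varepsilon}}$ remains $\Sigma_2^P$-hard, where $L$ is the encoding length. For the integral inverse knapsack problem with $n$ items and finite $p$, we obtain matching exponents: the factor $n^{1/p}$ is achievable with an NP oracle, whereas $n^{1/p-\varepsilon}$ is $\Sigma_2^P$-hard for $0<\varepsilon<1/p$. Finally, the integral inverse linear program is NP-hard for every $p$ and NP-complete for $p\in\mathbb N\cup\{\infty\}$.

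## 1 Introduction

Inverse optimization measures how much an objective has to change before a given solution becomes optimal. With continuous changes, this is a convex problem even if the underlying problem is discrete. We show that requiring integral changes raises the complexity by one level of the polynomial hierarchy, for both linear and integer programs.

Given a set $Y\subseteq\mathbb R^n$, a required solution $y^0\in Y\cap\mathbb Q^n$ and an objective $d\in\mathbb Q^n$, we consider the bilevel problem

$$\begin{aligned}\mathrm{opt}_p:=\min_w\quad&\|w\|_p\\ \text{s.t.}\quad&y^0\in\operatorname*{arg\,max}_{y\in Y}\,(d+w)^\top y\\ &w\in\mathbb Z^n.\end{aligned}$$

A vector $w$ satisfying both constraints is a *feasible modification*. *Primal bound verification* asks whether $\mathrm{opt}_p\le\gamma$ for a given rational $\gamma\ge0$, and statements on membership and completeness refer to this decision problem. The lower level is a linear program (LP), integer program (IP) or mixed-integer program (MIP) with rational data encoded in binary. The norm is fixed.

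The continuous inverse LP is solvable in polynomial time for $\ell_1$ and $\ell_\infty$ [AO01], and the continuous inverse MIP is coNP-complete [BR21]. Roland, Figueira and De Smet [RFS13] proved that the integral inverse knapsack problem is coNP-complete for $\ell_\infty$ and coNP-hard for $\ell_1$. They left the exact complexity for $\ell_1$ open and gave arguments against coNP-completeness.

Ley and Merkert [LM26, Theorem 3.6] state that the integral inverse MIP lies in coNP for $\ell_1$ and $\ell_\infty$. They deduce coNP-completeness of the knapsack case for $\ell_1$ and place the integral inverse LP in NP ∩ coNP. They ask whether membership extends to $1<p<\infty$ and whether the LP case is polynomial. Ari and Hildebrand [AH26] showed that the norm-ball subproblem in this approach is NP-hard for integers $p\ge2$, which leaves the complexity of the inverse problem itself open.

Hardness on the second level is known for related problems. Grüne et al. [GHJ+26] prove $\Sigma_2^P$-completeness for many *partial* inverse problems with bounds on the modified weights. In our setting, the whole solution is prescribed and there are no such bounds. Grüne and Wulf [GW25] prove that blocking all solutions with few elements is $\Sigma_2^P$-complete for many problems, including subset sum. Umans [Uma99] introduced dispersers to prove $\Sigma_2^P$-hardness of approximation, which led to factors $n^{1-\varepsilon}$ for problems such as succinct set cover [TUZ07].

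In this paper, we replace the coNP statement by a completeness theorem and strengthen the hardness to approximation. Table 1 summarizes the results. In particular, both questions from [LM26] have negative answers, unless NP = coNP and P = NP, respectively. We also locate the boundary for $\ell_\infty$: membership in coNP holds for binary variables, but variables in $\{-1,0,1\}$ already give $\Sigma_2^P$-completeness. The integrality results and the results on the pessimistic version in [LM26] are not affected.

| Lower level | Norm | Complete for | Hard to approximate within |
|---|---|---|---|
| IP, MIP | $1\le p\le\infty$ | $\Sigma_2^P$ | $2^{L^{1-\varepsilon}}$ |
| Knapsack | $1\le p<\infty$ | $\Sigma_2^P$ | $n^{1/p-\varepsilon}$ |
| LP | $1\le p\le\infty$ | NP | $2^{L^{1-\varepsilon}}$ |

*Table 1: Results for integral inverse problems with encoding length $L$ and every small fixed $\varepsilon>0$. Hardness for the listed class holds for all listed $p$. Membership is shown for those in $\mathbb N\cup\{\infty\}$.*

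The main technical step is a gap of $n^\varepsilon$ versus $n^{1-\varepsilon}$ for blocking the solutions of one linear equation in $n$ binary variables. The difficulty is that the leader can also attack the auxiliary variables of a reduction. Protecting them by duplication, as in the gadgets of [GW25], multiplies the instance size by the leader's budget and is too expensive for this gap. We combine Umans' encoding idea with fault-tolerant routing instead.

Section 2 gives the counterexample and the upper bounds. Section 3 proves the gap theorem for blocking, and Section 4 contains the results of Table 1.

## 2 Continuous vs. Integral Certificates

We write $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the incidence vector of $S$, and $x(S)=\sum_{j\in S}x_j$.

### 2.1 An Instance Without a Convex Certificate

The certificate proposed in [LM26] uses the set

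$$\mathcal K^*_{\mathbb Z}(\gamma)=\{y\in\mathbb R^n:(d+w)^\top(y-y^0)\ge0\ \text{ for all }w\in\mathbb Z^n\text{ with }\|w\|_p\le\gamma\}.$$

For full-dimensional instances and $0\le\gamma<\|d\|_p$, [LM26, Lemma 3.3] asserts that $\mathrm{opt}_p>\gamma$ if and only if $\operatorname{conv}(Y)$ meets the interior of $\mathcal K^*_{\mathbb Z}(\gamma)$. Such a point, however, also excludes all convex combinations of the integer points in the ball. The "only if" direction fails for this reason.

**Proposition 2.1.** *For $p=1$ and $\gamma=2$, there is a full-dimensional knapsack instance with $\gamma<\|d\|_1$ and $\mathrm{opt}_1>\gamma$ such that $\operatorname{conv}(Y)\cap\operatorname{int}\mathcal K^*_{\mathbb Z}(\gamma)=\emptyset$.*

*Proof.* Let profits and weights both be $d=(2,2,2,2,3,3,3)$, let the capacity be $10$, and let $y^0$ consist of the three large items. An integral $w$ with $\|w\|_1\le2$ leaves at least two small items and one large item unchanged. Exchanging this large item for the two small ones is feasible and gains $1$. Thus, $\mathrm{opt}_1>2$.

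Let $\bar w$ be the average of $-2e_1,\dots,-2e_4$. Under $d+\bar w$, the best solutions with $3,2,1,0$ large items have values $9,\ 9,\ 7.5,\ 6$. Hence, $y^0$ maximizes $d+\bar w$ over $\operatorname{conv}(Y)$. An interior point $y$ of $\mathcal K^*_{\mathbb Z}(2)$ satisfies $(d-2e_j)^\top(y-y^0)>0$ for $j\in[4]$. Averaging gives $(d+\bar w)^\top(y-y^0)>0$, so $y\notin\operatorname{conv}(Y)$. □

### 2.2 Upper Bounds

**Lemma 2.2.** *For $p\in\mathbb N\cup\{\infty\}$, the integral inverse MIP lies in $\Sigma_2^P$ and the integral inverse LP lies in NP.*

*Proof.* Guess $w\in\mathbb Z^n$ with entries of absolute value at most $\gamma$. For these $p$, we can test $\|w\|_p\le\gamma$ in polynomial time. If $y^0$ is not optimal for a rational MIP, there is a better solution of polynomial encoding length; see, e.g., [CCZ14, Section 4.8]. Thus, one universal quantifier expresses optimality. For an LP, optimality can be tested in polynomial time, as observed in [LM26, Theorem 3.8]. □

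For binary variables, uniform modifications are optimal with respect to $\ell_\infty$. This observation is known [RFS13, BMV23]. We record it together with its consequence for the other norms.

**Proposition 2.3.** *For IPs with $Y\subseteq\{0,1\}^n$, the integral inverse problem for $\ell_\infty$ lies in coNP. For $p<\infty$, a feasible modification of norm at most $n^{1/p}\mathrm{opt}_p$ can be computed in polynomial time with an NP oracle.*

*Proof.* Let $\sigma=2y^0-\mathbf 1$. If $\lambda\in\mathbb Z$ and $\|w\|_\infty\le\lambda$, then all $y\in Y$ satisfy

$$\lambda\sigma^\top(y-y^0)=-\lambda\|y-y^0\|_1\le w^\top(y-y^0).$$

Hence, $\mathrm{opt}_\infty\le\gamma$ if and only if $\lfloor\gamma\rfloor\sigma$ is feasible, which is a coNP condition. The vector $\lceil\|d\|_\infty\rceil\sigma$ is feasible, so binary search with the oracle finds $\lambda=\mathrm{opt}_\infty$. Finally, $\|\lambda\sigma\|_p=n^{1/p}\mathrm{opt}_\infty\le n^{1/p}\mathrm{opt}_p$. □

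## 3 Blocking the Solutions of an Equation

**Definition 3.1.** For $c\in\mathbb Z^n$, let $X(c)=\{x\in\{0,1\}^n:c^\top x=1\}$. A set $S\subseteq[n]$ is a *blocker* if $x(S)\ge1$ for all $x\in X(c)$. The minimum size of a blocker is denoted by $\tau(c)$.

Since $0\notin X(c)$, the set $[n]$ is always a blocker.

We reduce from the $\Sigma_2^P$-complete problem ∃∀SAT [Sto76, Wra76] in the following form. Given a Boolean formula $\varphi(s,z)$ with $s,z\in\{0,1\}^m$, is there an $s$ such that $\varphi(s,z)=0$ for all $z$? By adding unused variables, we may assume that $\varphi$ has length at most $m$ and that $m$ exceeds any fixed constant.

A solution in $X(c)$ will describe a binary tree of prefixes that deals with every $s\in\{0,1\}^m$. At a leaf, either a whole prefix is discarded or a witness $z$ with $\varphi(s,z)=1$ is supplied. The tree is checked by a network, and each prefix can be discarded at only a few of its nodes. If some $s$ has no witness, it suffices to disable the nodes that can discard its prefixes. If every $s$ has a witness, a tree can be embedded even after many nodes have been disabled.

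### 3.1 Expanders and Routing

We use the following result of Guruswami, Umans and Vadhan, with their error parameter set to $1/2$.

**Theorem 3.2 ([GUV09]).** *Fix $\alpha>0$. For all integers $2\le K_0\le N_0$, there is a bipartite graph with left side $[N_0]$, left degree $D=O\big((\log N_0\log K_0)^{1+1/\alpha}\big)$ and $M\le D^2K_0^{1+\alpha}$ right vertices in which every set $P$ of at most $K_0$ left vertices has at least $D|P|/2$ neighbours. The neighbours of a left vertex are computable in time polynomial in $\log N_0$.*

**Corollary 3.3.** *Fix $\alpha\in(0,1]$. There is an integer $\beta$ with the following property. For all integers $m\ge2$ and $1\le K\le2^m$, there are a set $V=\{0,1\}^h$ and sets $\Gamma(s)\subseteq V$, one for each binary string $s$ of length at most $m$, such that:*

1. *$3K\le|V|\le m^\beta K^{1+\alpha}$.*
2. *The number $h$ and each set $\Gamma(s)$ are computable in time $m^\beta$, and $|\Gamma(s)|\le m^\beta$.*
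3. *For every set $P$ of at most $2K$ strings, $\Gamma(P):=\bigcup_{s\in P}\Gamma(s)$ has at least $3|P|$ elements.*

*Proof.* Apply Theorem 3.2 with $N_0=2^{m+1}$ and $K_0=2K$, and identify the strings with distinct left vertices. Then $D$ is bounded by a polynomial in $m$ that depends only on $\alpha$. Replace each right vertex by six copies. Embed the copies in $\{0,1\}^h$, where $h$ is minimal with $2^h\ge\max\{6M,3K\}$. □

Our network is the directed hypercube on $V=\{0,1\}^h$ with loops. That is, $(u,v)$ is an arc if $u$ and $v$ differ in at most one position. The next lemma combines routing through a random intermediate node [VB81] with the idea of giving up nodes whose standard paths are often faulty [DPPU88].

**Lemma 3.4.** *Let $h,\Delta\ge1$ be integers and $F\subseteq V$. There is a set $B$ with $F\subseteq B\subseteq V$ and $|B|\le4(h+1)|F|$ such that the following holds. Consider any list of pairs $(u_i,v_i)$ of nodes in $V\setminus B$ in which each node occurs at most $\Delta$ times. Then there are $u_i$-$v_i$-walks of length exactly $2h$ that avoid $F$ and together traverse each arc at most $24\Delta h^2$ times.*

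*Proof.* Let $N=2^h$. For $u,r\in V$, let $W(u,r)$ be the walk whose node at position $j\in\{0,\dots,h\}$ is $(r_1,\dots,r_j,u_{j+1},\dots,u_h)$. Prescribing the node at position $j$ leaves $2^j$ choices for $u$ and $2^{h-j}$ choices for $r$. Thus, at most $(h+1)|F|N$ of these walks meet $F$. Let $B$ contain the nodes $u$ for which more than $N/4$ walks $W(u,r)$ meet $F$. Then $F\subseteq B$ and $|B|\le4(h+1)|F|$.

For each $i$, there are at least $N/2$ nodes $r$ such that both $W(u_i,r)$ and $W(v_i,r)$ avoid $F$. Choose $r_i$ uniformly among them, independently for all $i$. The $i$-th walk is $W(u_i,r_i)$ followed by the reverse of $W(v_i,r_i)$.

Fix a node $v$ and a position $j\in\{0,\dots,2h-1\}$, and let $Z$ count the walks that are at $v$ at this position. If $j\le h$, at most $\Delta2^j$ pairs have a suitable $u_i$, and each contributes with probability at most $2^{h-j}/(N/2)$. Hence, $\mathbb E Z\le2\Delta$. The case $j>h$ is symmetric. As $Z$ is a sum of independent indicators, we get for $q=12\Delta h$ that

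$$\Pr[Z\ge q]\le\frac{(2\Delta)^q}{q!}\le\Big(\frac{2\mathrm e\Delta}{q}\Big)^q\le2^{-q}.$$

Since $2hN\cdot2^{-q}<1$, some choice has $Z<q$ for all nodes and positions. Each arc is then traversed at most $2hq=24\Delta h^2$ times. □

### 3.2 Construction

Fix $\alpha\in(0,1]$. Let $K\le2^m$ be a positive integer to be chosen later, and take $V$ and $\Gamma$ from Corollary 3.3. Throughout this subsection, constants and degrees of polynomials depend on $\alpha$ but not on $K$. In particular, $h=O(m)$.

A *message* is a triple $(s,z,r)$, where $s$ is a nonempty binary string of length at most $m$, $z\in\{0,1\}^m$ and $r\in[2h]$. Fix an efficiently decodable encoding of messages by nonzero blocks of $O(m)$ bits. Every arc has $72(m+1)h^2$ *slots*, each consisting of one block of bits. A slot that encodes no message is empty. A node *sends* the messages on its outgoing arcs and *receives* those on its incoming arcs.

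Each node $v$ also has a *flag* bit $o_v$. Its *local bits* are $o_v$ and the slot bits of all arcs entering or leaving $v$.

**Definition 3.5.** A node $v$ is *consistent* if both of the following hold.

1. Every message $(s,z,r)$ sent by $v$ satisfies at least one of these conditions:
   - (a) $v\in\Gamma(s)$;
   - (b) $s$ has length $m$ and $\varphi(s,z)=1$;
   - (c) $v$ receives a message with string $s0$ and a message with string $s1$;
   - (d) $v$ receives a message $(s,z',r')$ with $r'<r$.
2. If $o_v=1$, then $v$ receives a message with string $0$ and a message with string $1$.

The number of local bits is polynomial in $m$, and consistency can be decided from them in time polynomial in $m$. Thus, for each $v$, we can construct a circuit of size polynomial in $m$ that decides consistency of $v$. We may assume that its inputs are the local bits, that it consists of two-input NAND gates only, and that its output is a gate $g_v^{\mathrm{out}}$.

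Next, we express these circuits by equations in binary variables. Besides the slot bits and flags, each node $v$ gets an *activation variable* $a_v$ and a variable $\bar\xi_v$ for each of its local bits $\xi$. Each gate $g$ of its circuit gets two variables $g$ and $\tilde g$. The equations of $v$ are

$$\begin{aligned}\xi+\bar\xi_v&=a_v&&\text{for each local bit }\xi,\\ g'+g''+2g&=2a_v+\tilde g&&\text{for each gate }g\text{ with inputs }g',g'',\\ g_v^{\mathrm{out}}&=a_v.\end{aligned}\tag{1}$$

In addition, we require

$$\sum_{v\in V}o_v=1.\tag{2}$$

A variable *belongs to* $v$ if it occurs in the equations (1) of $v$. Every variable belongs to some node, and only slot bits can belong to two nodes.

**Lemma 3.6.**

1. *In every binary solution of (1), $a_v=0$ implies that all local bits of $v$ vanish, and $a_v=1$ implies that $v$ is consistent.*
2. *Let $F\subseteq V$. Suppose that the slot bits and flags satisfy (2), make all nodes consistent, and that all local bits of nodes in $F$ vanish. Then they extend to a binary solution of (1) and (2) in which all variables belonging to nodes in $F$ vanish.*

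*Proof.* For $a_v=0$, the first equation forces the local bits to be zero. For $a_v=1$ and $g'+g''=0,1,2$, the gate equation has the unique binary solution $(g,\tilde g)=(1,0),(1,1),(0,0)$, respectively. Thus, it computes NAND, and the last equation states that the circuit accepts. This proves the first part.

For the second part, set all remaining variables of nodes in $F$ to zero, which satisfies their homogeneous equations. For $v\notin F$, set $a_v=1$ and $\bar\xi_v=1-\xi$, and evaluate the circuit. □

Finally, we aggregate the equations in the standard way. Let $x\in\{0,1\}^n$ collect all variables. Write (1) as $A_i^\top x=0$ for $i\in[\nu]$, and (2) as $A_0^\top x=1$. Define

$$c=\sum_{i=0}^{\nu}\Lambda^iA_i,\qquad\text{where }\Lambda=2+\max_{0\le i\le\nu}\|A_i\|_1 .$$

A sum $\sum_i\Lambda^i\eta_i$ with integers $|\eta_i|<\Lambda$ vanishes only if all $\eta_i$ vanish, because the first nonzero $\eta_i$ would be divisible by $\Lambda$. Applied to $c^\top x-1$, this shows that $X(c)$ is exactly the set of binary solutions of (1) and (2). It also shows that all entries of $c$ are nonzero, since every variable has a nonzero coefficient in some equation.

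### 3.3 The Gap

**Lemma 3.7.** *If $\varphi$ is a YES-instance, then $\tau(c)\le m^{\beta+1}$.*

*Proof.* Let $\varphi(s^*,z)=0$ for all $z$. Let $S$ consist of all $a_v$ such that $v\in\Gamma(s)$ for some nonempty prefix $s$ of $s^*$. Then $|S|\le m^{\beta+1}$.

Suppose that some $x\in X(c)$ vanishes on $S$. By Lemma 3.6, the node whose flag is $1$ is consistent. It therefore receives a message whose string is the first bit of $s^*$. Among all messages in the network whose string is a prefix of $s^*$, choose $(s,z,r)$ with $s$ longest and, subject to this, $r$ smallest.

Its sender $v$ has a nonzero local bit. Hence, $a_v=1$ and $v$ is consistent. Condition (a) fails because $a_v\notin S$. Condition (b) fails by the choice of $s^*$. Condition (c) would give a message with a longer prefix of $s^*$, and (d) would give one with the same string and smaller $r$. This contradiction shows that $S$ is a blocker. □

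**Lemma 3.8.** *If $\varphi$ is a NO-instance, then $\tau(c)>K/(4(h+1))$.*

*Proof.* For each $s\in\{0,1\}^m$, fix $z(s)$ with $\varphi(s,z(s))=1$. For shorter strings, let $z(s)=0$. Let $S$ be a set of at most $K/(4(h+1))$ variables. For each of them, choose a node to which it belongs, and let $F$ be the set of these nodes. Lemma 3.4 gives a set $B\supseteq F$ with $|B|\le K$.

*The tree.* For $j=0,\dots,m$, we construct sets $Q_j\subseteq P_j\subseteq\{0,1\}^j$ with $|Q_j|\le K$. We also place each $s\in P_j$ at a node $\pi(s)\in V\setminus B$, so that $\pi$ is injective on each $P_j$. Let $P_0=Q_0$ consist of the empty string, placed at an arbitrary node outside $B$. For $j\ge1$, let

$$P_j=\{s0,\ s1:s\in Q_{j-1}\},$$

so that $|P_j|\le2K$. Take an inclusion-wise maximal matching between $P_j$ and $V\setminus B$ in which $s$ may only be matched to nodes of $\Gamma(s)$. Let $Q_j$ be the set of unmatched strings. By maximality, every node of $\Gamma(Q_j)$ lies in $B$ or is matched. Hence,

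$$3|Q_j|\le|\Gamma(Q_j)|\le|B|+|P_j|\le3K.$$

Since $|V\setminus B|\ge2K$, the matching extends to an injective placement $\pi$ of $P_j$.

*The messages.* For every $s\in P_1\cup\dots\cup P_m$, form the pair $(\pi(s),\pi(s^-))$, where $s^-$ is $s$ without its last bit. At most $m+1$ strings are placed at any node, and each string takes part in at most three pairs. Thus, Lemma 3.4 applies with $\Delta=3(m+1)$.

For each such $s$ and each $r\in[2h]$, write $(s,z(s),r)$ into a free slot on the $r$-th arc of the walk for $s$. There are enough slots, as $24\Delta h^2=72(m+1)h^2$. Set the flag to $1$ at the node of the empty string. Set all other flags and all unused slots to zero.

*Consistency.* Messages with $r\ge2$ satisfy (d). A message with $r=1$ and string $s\in P_j$ is sent by $\pi(s)$. It satisfies (a) if $s\notin Q_j$, and (b) if $s\in Q_m$. If $s\in Q_j$ with $j<m$, the walks for $s0$ and $s1$ end at $\pi(s)$, so (c) holds. The walks for the strings $0$ and $1$ end at the flagged node. Hence, all nodes are consistent.

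The walks and the flagged node avoid $F$. By Lemma 3.6, there is an $x\in X(c)$ that vanishes on $S$. Thus, $S$ is not a blocker. □

It remains to choose $K$ so large that the size of a single node becomes negligible.

**Theorem 3.9.** *Fix $\varepsilon\in(0,1/2)$. From an instance of ∃∀SAT, one can compute in polynomial time a vector $c\in(\mathbb Z\setminus\{0\})^n$ and an integer $1\le k\le n^\varepsilon$ such that $\tau(c)\le k$ for YES-instances and $\tau(c)>n^{1-\varepsilon}$ for NO-instances. In particular, deciding $\tau(c)\le k$ for $k\in[n]$ is $\Sigma_2^P$-hard.*

*Proof.* Choose a rational $\alpha\in(0,\varepsilon/3]$ and let $k=m^{\beta+1}$. The number of variables belonging to each node is polynomial in $m$. Hence, there is an integer $b$, depending only on $\alpha$, such that for all $m\ge2$ and $K\le2^m$,

$$k\le m^b,\qquad4(h+1)\le m^b,\qquad K\le n\le m^bK^{1+\alpha}.$$

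Set $K=m^{\lceil b/\alpha\rceil}$. By padding, we may assume $K\le2^m$. The construction then takes polynomial time, and $m^b\le K^\alpha$. It follows that $k\le K^\alpha\le n^\varepsilon$ and $n\le K^{1+2\alpha}$. Moreover,

$$\frac K{4(h+1)}\ge K^{1-\alpha}\ge n^{(1-\alpha)/(1+2\alpha)}\ge n^{1-3\alpha}\ge n^{1-\varepsilon}.$$

Lemmas 3.7 and 3.8 complete the proof. □

## 4 Complexity

For a complexity class $\mathcal C$, we say that approximation within $\rho\ge1$ is *$\mathcal C$-hard* if there is a polynomial-time reduction from a $\mathcal C$-complete problem of the following kind. It produces an instance and an integer $\gamma\ge1$ such that $\mathrm{opt}_p\le\gamma$ for YES-instances and $\mathrm{opt}_p>\rho\gamma$ for NO-instances. This implies $\mathcal C$-hardness of primal bound verification.

### 4.1 Integral Inverse MIP

General integer variables allow us to enforce the budget $k$ through the normal cone at $y^0$. The reduction then does not depend on the norm.

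**Lemma 4.1.** *Given $c\in(\mathbb Z\setminus\{0\})^n$, $k\in[n]$ and an integer $R\ge1$ in binary, one can construct in polynomial time an integral inverse IP with integral data such that, for all $p\in[1,\infty]$,*

$$\tau(c)\le k\ \Rightarrow\ \mathrm{opt}_p\le k,\qquad\qquad\tau(c)>k\ \Rightarrow\ \mathrm{opt}_p\ge R.$$

*Moreover, $\operatorname{conv}(Y)$ is a full-dimensional polytope with vertex $y^0$.*

*Proof.* Let $G=2(n+1)R$. Let $Y$ consist of all $(x,z,t)\in\mathbb Z^n\times\mathbb Z^n\times\mathbb Z$ with

$$\begin{gathered}0\le x\le\mathbf 1,\qquad-1\le t\le1,\qquad|c^\top x-t|\le\|c\|_\infty(1-t),\\ Gt\le z_j\le2G,\qquad G(x_j+2t-1)\le z_j\qquad\text{for all }j\in[n].\end{gathered}$$

Set $y^0=0$ and $d=(0,0,G(k+\tfrac12))$. Every point of $Y$ with $t=1$ has $x\in X(c)$ and $z\ge G(\mathbf 1+x)$. Furthermore, $Y$ contains $0$ and the points

$$(e_j,0,0),\qquad(0,e_j,0),\qquad(0,-G\mathbf 1,-1),\qquad(x,G(\mathbf 1+x),1)\ \text{ for }x\in X(c).$$

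Thus, $Y$ is full-dimensional. Checking $t=-1,0,1$ shows that $-\mathbf 1^\top x-\mathbf 1^\top z+(Gn+1)t$ is negative on $Y\setminus\{0\}$. Hence, $y^0$ is a vertex.

Let $\tau(c)\le k$. Take a blocker $S$ of size exactly $k$, and let $w=(0,-\mathbf 1_S,0)$. The modified objective is $-z(S)+G(k+\frac12)t$. For $t\le0$, it is at most $Gt/2\le0$. For $t=1$, it is negative because $z(S)\ge G(k+1)$. Therefore, $w$ is feasible, and $\|w\|_p\le k$.

Now let $\tau(c)>k$, and suppose that $w=(w',-u,w_0)$ is feasible with $\|w\|_\infty<R$. The points $(0,e_j,0)$ give $u\ge0$. The point $(0,-G\mathbf 1,-1)$ gives

$$\mathbf 1^\top u\le k+\tfrac12+w_0/G<k+1.$$

By integrality, $\mathbf 1^\top u\le k$ and the support of $u$ has at most $k$ elements. It is therefore not a blocker, so some $x\in X(c)$ has $u^\top x=0$. The modified value of $(x,G(\mathbf 1+x),1)$ is

$$w'^\top x-G\,\mathbf 1^\top u+G(k+\tfrac12)+w_0>G/2-(n+1)R=0,$$

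a contradiction. Hence, $\mathrm{opt}_p\ge\mathrm{opt}_\infty\ge R$. □

We can now determine the complexity of the integral inverse MIP.

**Theorem 4.2.** *Fix $p\in[1,\infty]$ and $\varepsilon\in(0,1)$. The integral inverse IP is $\Sigma_2^P$-hard to approximate within $2^{L^{1-\varepsilon}}$, where $L$ is the encoding length. This holds even if $\operatorname{conv}(Y)$ is a full-dimensional polytope with vertex $y^0$. For $p\in\mathbb N\cup\{\infty\}$, the integral inverse IP and MIP are $\Sigma_2^P$-complete.*

*Proof.* Take $(c,k)$ from Theorem 3.9, and let $\ell\ge2$ be its encoding length. Apply Lemma 4.1 with $R=2^qk+1$ for an integer $q\ge1$. The resulting instance has $L\le\ell^aq$ for an absolute constant $a$. For $q=\ell^{\lceil a/\varepsilon\rceil}$, the reduction is polynomial and $L^{1-\varepsilon}\le q$. This proves hardness with $\gamma=k$. Membership follows from Lemma 2.2. □

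**Corollary 4.3.** *If the integral inverse MIP lies in coNP for some $p\in[1,\infty]$, then NP = coNP. For $p\in\mathbb N\cup\{\infty\}$, the converse also holds.*

*Proof.* The inclusion $\Sigma_2^P\subseteq\mathrm{coNP}$ is equivalent to NP = coNP. □

The coNP statement of Proposition 2.3 already breaks down when variables may take a third value, unless NP = coNP.

**Proposition 4.4.** *The integral inverse IP for $\ell_\infty$ is $\Sigma_2^P$-complete even if $Y\subseteq\{-1,0,1\}^n$ and $\gamma=1$.*

*Proof.* Given $(c,k)$, let $Y$ consist of all integral $(x,s,t)$ with

$$s,t\ge0,\qquad s+t\le1,\qquad-s\mathbf 1\le x\le\mathbf 1,\qquad|c^\top x-t|\le\|c\|_1(1-t).$$

Set $y^0=0$ and $d=(0,1-k,2)$. If $S$ is a blocker with $|S|\le k$, then $w=(-\mathbf 1_S,-1,-1)$ yields the objective $-x(S)-ks+t$. It is nonpositive on $Y$ in each of the cases $(s,t)=(0,0),(1,0),(0,1)$.

Conversely, let $w=(-u,w_s,w_t)$ be feasible with $\|w\|_\infty\le1$. The points $(e_j,0,0)$ give $u\ge0$. The point $(-\mathbf 1,1,0)$ gives $\mathbf 1^\top u\le k-1-w_s\le k$. The points $(x,0,1)$ with $x\in X(c)$ give $u^\top x\ge2+w_t\ge1$. Thus, the support of $u$ is a blocker of size at most $k$. The claim follows from Theorem 3.9 and Lemma 2.2. □

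### 4.2 Integral Inverse Knapsack

For the knapsack problem, we use the full gap of Theorem 3.9. The signs of $c$ determine the required solution, so no additional items are needed.

**Lemma 4.5.** *Let $c\in(\mathbb Z\setminus\{0\})^n$. Give item $j$ profit and weight $d_j=|c_j|$. Let $y^0$ select the items with $c_j<0$, and let the capacity be $d^\top y^0+1$. Then $\mathrm{opt}_p=\tau(c)^{1/p}$ for all $p\in[1,\infty)$.*

*Proof.* The map $y\mapsto x$ with $x_j=|y_j-y_j^0|$ is a bijection of $\{0,1\}^n$. It satisfies $y_j-y_j^0=\operatorname{sgn}(c_j)x_j$, and therefore $d^\top(y-y^0)=c^\top x$. Hence, $y$ fits into the knapsack if and only if $c^\top x\le1$. Moreover,

$$(d+w)^\top(y-y^0)=c^\top x+\sum_{j\in[n]}\operatorname{sgn}(c_j)w_jx_j.\tag{3}$$

If $w$ is feasible, its support is a blocker, since otherwise (3) equals $1$ for some $x\in X(c)$. By integrality, $\|w\|_p^p\ge\tau(c)$.

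Conversely, let $S$ be a blocker. Set $w_j=-\operatorname{sgn}(c_j)$ for $j\in S$ and $w_j=0$ otherwise. Then (3) equals $c^\top x-x(S)$, which is nonpositive whenever $c^\top x\le1$. Thus, $w$ is feasible with $\|w\|_p^p=|S|$. □

**Theorem 4.6.** *Fix $p\in[1,\infty)$ and $\varepsilon\in(0,1/p)$. The integral inverse knapsack problem with $n$ items is $\Sigma_2^P$-hard to approximate within $n^{1/p-\varepsilon}$. For $p\in\mathbb N$, it is $\Sigma_2^P$-complete. Both statements hold even if profits equal weights and the required solution leaves exactly one unit of capacity unused.*

*Proof.* Apply Theorem 3.9 with $\varepsilon/2$, and then Lemma 4.5. For YES-instances, $\mathrm{opt}_p\le k^{1/p}\le k$. For NO-instances,

$$\mathrm{opt}_p>n^{(1-\varepsilon/2)/p}\ge n^{1/p-\varepsilon/2}\ge n^{1/p-\varepsilon}k.$$

Membership follows from Lemma 2.2. □

The case $p=1$ settles the question of [RFS13]. The coNP-completeness stated in [LM26, Corollary 3.7] can hold only if NP = coNP. Furthermore, the exponent $1/p$ in Proposition 2.3 cannot be lowered unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$.

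The optimal modifications in Lemma 4.5 keep all profits nonnegative, so the theorem also holds under this requirement. Items heavier than the capacity can be deleted without changing $\mathrm{opt}_p$. Thus, the knapsack polytope may be assumed to be full-dimensional.

### 4.3 Integral Inverse LP

For LPs, we again use a normal cone that contains an integer point close to $d$ only for YES-instances.

**Theorem 4.7.** *Fix $p\in[1,\infty]$ and $\varepsilon\in(0,1)$. The integral inverse LP is NP-hard to approximate within $2^{L^{1-\varepsilon}}$. For $p\in\mathbb N\cup\{\infty\}$, it is NP-complete. Both statements hold even if all data are integral, each inequality contains at most two variables, and $Y$ is a full-dimensional polytope with vertex $y^0$.*

*Proof.* We reduce from the NP-complete problem of exact cover by 3-sets [GJ79]. Given three-element sets $S_1,\dots,S_n\subseteq[3k]$, let $\Lambda=k+1$ and

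$$a_j=\Lambda^{3k}+\sum_{i\in S_j}\Lambda^{i-1},\qquad T=k\Lambda^{3k}+\sum_{i=1}^{3k}\Lambda^{i-1}.$$

The incidence vector $u$ of an exact cover satisfies $a^\top u=T$. Conversely, let $u\in\mathbb Z^n_{\ge0}$ satisfy $a^\top u=T$. Since $T<(k+1)\Lambda^{3k}$, we have $\mathbf 1^\top u\le k$. Hence, no carries occur in base $\Lambda$, and $u$ describes an exact cover.

For an integer $R\ge1$, let $H=(2T+1)R$ and $g_j^\pm=\big((2T\pm1)e_j,\ 2Ha_j\big)\in\mathbb Z^{n+1}$. Define

$$Y=\{y\in[-1,1]^{n+1}:(g_j^+)^\top y\le0,\ (g_j^-)^\top y\le0\ \text{ for all }j\in[n]\},\qquad y^0=0,\qquad d=(0,H).$$

The point $(0,-\frac12)$ is interior. The vectors $g_j^\pm$ span $\mathbb R^{n+1}$, so $y^0$ is a vertex. By LP duality, an integral $w$ is feasible if and only if $d+w$ is a nonnegative combination of the $g_j^\pm$.

If $u$ is the incidence vector of an exact cover, then

$$\sum_j\frac{u_j}{4T}(g_j^++g_j^-)=(u,H).$$

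Thus, $w=(u,0)$ is feasible and $\mathrm{opt}_p\le k$.

Conversely, let $w=(u,w_0)$ be feasible with $\|w\|_\infty<R$. Write $d+w=\sum_j(\lambda_j^+g_j^++\lambda_j^-g_j^-)$ with $\lambda_j^\pm\ge0$, and let $\mu=\sum_j(\lambda_j^++\lambda_j^-)a_j$. Then $u\ge0$ and $2H\mu=H+w_0$. The bound $|w_0|<R$ gives $T/(2T+1)<\mu<(T+1)/(2T+1)$. Therefore,

$$T-1<(2T-1)\mu\le a^\top u\le(2T+1)\mu<T+1.$$

By integrality, $a^\top u=T$, so an exact cover exists. Hence, NO-instances have $\mathrm{opt}_p\ge R$. Choosing $R$ as in the proof of Theorem 4.2 gives the stated gap. Membership follows from Lemma 2.2. □

## 5 Conclusion

Integrality of the modifications changes the complexity of inverse optimization. For $\ell_1$ and $\ell_\infty$, it moves the inverse LP from P to NP-complete, and the inverse MIP from coNP-complete to $\Sigma_2^P$-complete. Unless the polynomial hierarchy collapses, these are examples of the kind sought in the conclusion of [LM26]. For knapsack and finite $p$, the uniform modification already achieves the best exponent available in polynomial time with an NP oracle, unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$.

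For non-integer $p$, we proved hardness but not membership, because the test $\|w\|_p\le\gamma$ then involves sums of irrational numbers. Our knapsack instances use exponentially large weights, so the lower bound does not apply to weights encoded in unary. We also leave open whether the same gap holds for the pessimistic version.

## References

[AH26] Cinar Ari and Robert Hildebrand. Integer maximization over $\ell_p$ balls: Hardness and exact algorithms. arXiv:2609.15114, 2026.

[AO01] Ravindra K. Ahuja and James B. Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.

[BMV23] Kristóf Bérczi, Lydia Mirabel Mendoza-Cadena, and Kitti Varga. Newton-type algorithms for inverse optimization I: Weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives. arXiv:2302.13411, 2023.

[BR21] Aykut Bulut and Ted K. Ralphs. On the complexity of inverse mixed integer linear optimization. *SIAM Journal on Optimization*, 31(4):3014–3043, 2021.

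[CCZ14] Michele Conforti, Gérard Cornuéjols, and Giacomo Zambelli. *Integer Programming*. Springer, 2014.

[DPPU88] Cynthia Dwork, David Peleg, Nicholas Pippenger, and Eli Upfal. Fault tolerance in networks of bounded degree. *SIAM Journal on Computing*, 17(5):975–988, 1988.

[GHJ+26] Christoph Grüne, Dorothee Henke, Berit Johannes, Eva Ley, Maximilian Merkert, James B. Orlin, and Lasse Wulf. On the complexity of partial inverse problems. arXiv:2612.35701, 2026.

[GJ79] Michael R. Garey and David S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[GUV09] Venkatesan Guruswami, Christopher Umans, and Salil Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4):20:1–20:34, 2009.

[GW25] Christoph Grüne and Lasse Wulf. The complexity of blocking all solutions. arXiv:2502.05348, 2025.

[LM26] Eva Ley and Maximilian Merkert. Integral inverse optimization problems. Preprint (Optimization Online), version of March 12, 2026.

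[RFS13] Julien Roland, José Rui Figueira, and Yves De Smet. The inverse $\{0,1\}$-knapsack problem: Theory, algorithms and computational experiments. *Discrete Optimization*, 10(2):181–192, 2013.

[Sto76] Larry J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[TUZ07] Amnon Ta-Shma, Christopher Umans, and David Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2):213–240, 2007.

[Uma99] Christopher Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *40th Annual Symposium on Foundations of Computer Science*, pages 465–474, 1999.

[VB81] Leslie G. Valiant and Gordon J. Brebner. Universal schemes for parallel communication. In *13th Annual ACM Symposium on Theory of Computing*, pages 263–277, 1981.

[Wra76] Celia Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.
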